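\documentclass[a4paper,11pt]{article}

\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\cC}{\mathcal{C}}
\title{A short proof of the limit theorems for nearly unstable autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give one short proof of the two functional limit theorems of Jaisson and Rosenbaum for cumulated AR($\infty$) processes. The noise is iid, centered and square integrable. The coefficients are $a_n\phi_i$, where $\phi$ is a probability distribution with either a finite mean or a power tail of index $\alpha\in(0,1)$, and $1-a_n$ is asymptotic to a positive multiple of $n^{-1}$ or $n^{-\alpha}$ respectively. We write the process as the image of the random walk of the noise under a linear contraction which has the exponentials as eigenfunctions. The theorems of Weierstrass and Donsker then give both limits, with no tightness estimate. We also correct a constant in the heavy tail statement.
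\end{abstract}

\section{Introduction}

An autoregressive process (AR process) describes a time series as a linear function of its past, perturbed by a noise. We study the sequence of such processes given by $y^n_0=\varepsilon_0$ and
\begin{equation}\label{ar}
y^n_j=\varepsilon_j+a_n\sum_{i=1}^{j}\phi_i\,y^n_{j-i},\qquad j\geq 1.
\end{equation}
Here the $\varepsilon_j$ are iid with mean zero and variance one, the $\phi_i$ are non-negative with sum one, and $0\leq a_n<1$. The inequality $a_n<1$ is the stability condition, and the sequence is called nearly unstable when $a_n\to1$.

For models of finite order, near instability has long been known to produce Ornstein--Uhlenbeck limits, see \cite{cs,phillips,mpz}. The infinite order case was settled by Jaisson and Rosenbaum \cite{jr}, building on their work on Hawkes processes \cite{jr1,jr2}. If $\phi$ has a finite mean and $n(1-a_n)$ has a positive finite limit, the rescaled partial sums of $y^n$ converge to an integrated Ornstein--Uhlenbeck process. If $\phi$ has a power tail of index $\alpha\in(0,1)$ and $n^\alpha(1-a_n)$ has a positive finite limit, they converge to a Gaussian process with a Mittag-Leffler kernel.

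The proof in \cite{jr} is the only one we know of. It starts from the moving average representation of $y^n$ and from two limit theorems for geometric sums. The finite dimensional laws are then obtained from Donsker's theorem and the theorem of Kurtz and Protter \cite{kp} on stochastic integrals. The longest part is tightness. It rests on five lemmas of Fourier analysis, with separate covariance bounds for the light tail case and for $\alpha>1/2$, $\alpha=1/2$ and $\alpha<1/2$.

Our proof consists of three observations. First, summing \eqref{ar} shows that the rescaled partial sums of $y^n$ are exactly $T_nW^n$, where $W^n$ is the rescaled random walk of the noise and $T_n$ is a linear contraction for the uniform norm. Second, if time runs over $(-\infty,1]$, each function $e^{kt}$, $k\geq1$, is an eigenfunction of $T_n$, with an explicit eigenvalue which converges. Third, these functions span a dense subspace, by Weierstrass' theorem. Hence $T_n$ converges on every path, and Donsker's theorem can be passed through it. We need no covariance bound, no finite dimensional step, no limit theorem for geometric sums or stochastic integrals, and no continuity theorem for Laplace transforms. The tail of $\phi$ matters only for the limit of the eigenvalues.

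Each ingredient has precedents. For AR(1) processes, the continuous mapping approach is standard, see \cite{phillips,bc}. Partial sums of a linear process are treated as combinations of delayed random walks by Peligrad and Utev \cite{pu} for a fixed filter, and by Yu \cite{yu} for filters which concentrate on lags $o(n)$. The closest work is \cite[Section 4.2]{jr2}, adapted to integer-valued processes in \cite{wchw}. There the random part of a cumulated intensity is written as a convolution with a martingale. Its limit is identified at each fixed time, through geometric sums and an $L^2$ bound, once tightness has been proved. Approximation by polynomials in an exponential is Karamata's device \cite{karamata}. Deducing convergence from a uniform bound and a dense set of test functions is the principle of Lax and Richtmyer \cite{lr} and Trotter \cite{trotter}; see \cite{bks} for its use with fractional derivatives. Our contribution is to apply the last two ideas to the paths themselves, so that one approximation both identifies the limit and gives uniformity in time.

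Section \ref{ops} contains the deterministic part of the argument and Section \ref{asy} introduces the rescaled processes. The two theorems are stated and proved in Section \ref{main}. Section \ref{dep} records that the proof also covers dependent noises. An appendix shows how to do without the one fact that we quote on the Mittag-Leffler function.

\section{Averaging operators}\label{ops}

Throughout, $\phi_i\geq0$, $\sum_{i\geq1}\phi_i=1$ and $0\leq a_n<1$.

\subsection{Averaging operators and exponentials}

Let $\cC$ be the Banach space of continuous functions on $(-\infty,1]$ which tend to zero at $-\infty$, with the uniform norm $\|\cdot\|$. Given a probability density $f$ on $(0,\infty)$, put
$$P_nw(t)=\sum_{i\geq1}\phi_i\,w(t-i/n),\qquad Tw(t)=\int_0^\infty f(s)\,w(t-s)\,ds.$$
These operators map $\cC$ into itself by dominated convergence. Being averages, they have norm at most one. So does
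$$T_n=(1-a_n)(I-a_nP_n)^{-1}=(1-a_n)\sum_{l\geq0}(a_nP_n)^l.$$

For an integer $k\geq1$, let $e_k(t)=e^{kt}$, which is an element of $\cC$. Writing
$$D(u)=\sum_{i\geq1}\phi_i(1-e^{-ui}),\qquad \widehat f(k)=\int_0^\infty e^{-ks}f(s)\,ds,$$
we have $Te_k=\widehat f(k)e_k$ and $P_ne_k=\big(1-D(k/n)\big)e_k$. Therefore
$$T_ne_k=r_n(k)e_k,\qquad\text{where}\qquad r_n(k)=\Big(1+\frac{a_nD(k/n)}{1-a_n}\Big)^{-1}.$$
Convergence of these eigenvalues is all that we shall need.

\begin{proposition}\label{key}
Suppose that
\begin{equation}\label{cond}
r_n(k)\underset{n\to\infty}{\longrightarrow}\widehat f(k)\qquad\text{for every integer }k\geq1.
\end{equation}
Then $T_nw_n\to Tw$ in $\cC$ whenever $w_n\to w$ in $\cC$.
\end{proposition}

\begin{proof}
The function $x\mapsto w(\log x)$, given the value zero at $x=0$, is continuous on $[0,e]$. By Weierstrass' theorem it is a uniform limit of polynomials. Their constant terms tend to zero and can be dropped. So for any $\eta>0$ there is a finite linear combination $p$ of the $e_k$, $k\geq1$, with $\|w-p\|\leq\eta$. Since $T_n$ and $T$ have norm at most one,
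$$\|T_nw_n-Tw\|\leq\|w_n-w\|+2\eta+\|T_np-Tp\|.$$
The last term tends to zero by \eqref{cond}, and $\eta$ is arbitrary.
\end{proof}

We now check \eqref{cond} in the two regimes. These computations are classical. They go back to the theory of thinned renewal processes, see \cite{gm}, and they also underlie the limits of geometric sums in \cite{jr1,jr2}.

\subsection{Light tail case}

\begin{assumption}\label{mean}
The mean $m=\sum_{i\geq1}i\phi_i$ is finite.
\end{assumption}

\begin{assumption}\label{rate1}
The sequence $n(1-a_n)$ has a limit $\lambda\in(0,\infty)$.
\end{assumption}

\begin{lemma}\label{light}
Under Assumptions \ref{mean} and \ref{rate1}, condition \eqref{cond} holds with $f(s)=\frac\lambda m e^{-\frac\lambda m s}$.
\end{lemma}

\begin{proof}
Since $0\leq(1-e^{-ui})/u\leq i$, dominated convergence gives $D(u)/u\to m$ as $u\downarrow0$. Hence $r_n(k)\to(1+mk/\lambda)^{-1}=\widehat f(k)$.
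\end{proof}

\subsection{Heavy tail case}

\begin{assumption}\label{tail}
For some $\alpha\in(0,1)$, the sequence $N^\alpha\sum_{i\geq N}\phi_i$ has a limit $K\in(0,\infty)$.
\end{assumption}

We set $\delta=K\Gamma(1-\alpha)$. This differs from the constant printed in \cite{jr}, as explained after Theorem \ref{th2}.

\begin{assumption}\label{rate2}
For some $\lambda\in(0,\infty)$, the sequence $n^\alpha(1-a_n)$ tends to $\lambda\delta$.
\end{assumption}

The limit is expressed through the Mittag-Leffler function $E_{\alpha,\alpha}$. Let
\begin{equation}\label{ml}
f^{\alpha,\lambda}(s)=\lambda s^{\alpha-1}E_{\alpha,\alpha}(-\lambda s^\alpha)=\sum_{j\geq1}(-1)^{j-1}\frac{\lambda^js^{\alpha j-1}}{\Gamma(\alpha j)},\qquad F^{\alpha,\lambda}(t)=\int_0^tf^{\alpha,\lambda}(s)\,ds.
\end{equation}
It is a standard fact that $f^{\alpha,\lambda}$ is a probability density on $(0,\infty)$ with Laplace transform $\lambda/(\lambda+z^\alpha)$, $z>0$, see \cite{pillai}. We quote this only for convenience: Appendix \ref{app} shows that the series \eqref{ml} is enough.

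\begin{lemma}\label{heavy}
Under Assumptions \ref{tail} and \ref{rate2}, condition \eqref{cond} holds with $f=f^{\alpha,\lambda}$.
\end{lemma}

\begin{proof}
The function $G(x)=x^\alpha\sum_{i>x}\phi_i$ is bounded on $(0,\infty)$ and tends to $K$ at infinity. Insert $1-e^{-ui}=\int_0^{ui}e^{-x}dx$ in the definition of $D$ and exchange sum and integral. Dominated convergence then gives
$$\frac{D(u)}{u^\alpha}=\int_0^\infty e^{-x}x^{-\alpha}G(x/u)\,dx\ \underset{u\downarrow0}{\longrightarrow}\ K\Gamma(1-\alpha)=\delta.$$
Hence $r_n(k)\to(1+k^\alpha/\lambda)^{-1}=\widehat f(k)$.
\end{proof}

\section{The asymptotic setting}\label{asy}

Let $y^n$ be given by \eqref{ar}, with $\varepsilon_j$ iid, centered and of variance one. The object studied in \cite{jr} is the Donsker line
$$Z^n_t=\frac{1-a_n}{\sqrt n}\Big(\sum_{j=0}^{\lfloor nt\rfloor}y^n_j+(nt-\lfloor nt\rfloor)\,y^n_{\lfloor nt\rfloor+1}\Big),\qquad t\in[0,1].$$
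To view it in $\cC$, let $h(x)$ be equal to $0$ for $x\leq-1$, to $1+x$ for $-1\leq x\leq0$, and to $1$ for $x\geq0$. For all $t\leq1$, put
$$Z^n_t=\frac{1-a_n}{\sqrt n}\sum_{j\geq0}y^n_j\,h(nt-j),\qquad W^n_t=\frac1{\sqrt n}\sum_{j\geq0}\varepsilon_j\,h(nt-j).$$
The two formulas for $Z^n$ agree on $[0,1]$. Only the indices $j\leq n$ contribute, and both processes vanish for $t\leq-1/n$, so their paths belong to $\cC$.

Let $W$ be a Brownian motion, extended by zero to negative times. The term $j=0$ of $W^n$ has norm $|\varepsilon_0|/\sqrt n$, which tends to zero. The other terms vanish for $t\leq0$, and on $[0,1]$ their sum is the usual polygonal line of the random walk. Thus Donsker's theorem \cite[Theorem 8.2]{bill} reads
\begin{equation}\label{donsker}
W^n\longrightarrow W\quad\text{in law in }\cC.
\end{equation}

We combine it with the following form of the continuous mapping theorem \cite[Theorem 4.27]{kall}. Let $g_n$ and $g$ be measurable maps between two metric spaces such that $g_n(x_n)\to g(x)$ whenever $x_n\to x$. If $X_n\to X$ in law, then $g_n(X_n)\to g(X)$ in law.

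\section{Main results}\label{main}

Theorems \ref{th1} and \ref{th2} below are the two main theorems of \cite{jr}. The space $C[0,1]$ carries the uniform norm, and the limits are understood as their continuous versions.

\subsection{The light tail case}

\begin{theorem}\label{th1}
If Assumptions \ref{mean} and \ref{rate1} hold, then $Z^n\to Z$ in law in $C[0,1]$, where
$$Z_t=\int_0^t\big(1-e^{-\frac\lambda m(t-s)}\big)\,dW_s=\int_0^t\int_0^s\frac\lambda m e^{-\frac\lambda m(s-u)}\,dW_u\,ds.$$
\end{theorem}

The limit is thus an integrated Ornstein--Uhlenbeck process. We derive the theorem from a statement which serves for both regimes.

\begin{proposition}\label{general}
Let $f$ be a probability density on $(0,\infty)$ satisfying \eqref{cond}, and let $F(t)=\int_0^tf(s)\,ds$. Then $Z^n\to Z$ in law in $C[0,1]$, where
$$Z_t=\int_0^tf(t-s)\,W_s\,ds=\int_0^tF(t-s)\,dW_s.$$
\end{proposition}

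\begin{proof}
Multiply \eqref{ar}, which also holds for $j=0$, by $(1-a_n)h(nt-j)/\sqrt n$ and sum over $j\geq0$. Since $nt-j=n(t-i/n)-(j-i)$, this gives
$$Z^n=(1-a_n)W^n+a_nP_nZ^n,\qquad\text{that is,}\qquad Z^n=T_nW^n.$$
By \eqref{donsker}, Proposition \ref{key} and the continuous mapping theorem, $Z^n\to TW$ in law in $\cC$, and hence in $C[0,1]$ after restriction. As $W$ vanishes at negative times, $TW$ is the first expression for $Z$. The second follows by integration by parts, because $F$ is absolutely continuous and $F(0)=W_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Lemma \ref{light} and Proposition \ref{general} give the convergence, with the first formula for $Z$. This formula reads $Z=W-U$, where $U_t=\int_0^te^{-\frac\lambda m(t-u)}dW_u$. The Langevin equation $U_t=W_t-\frac\lambda m\int_0^tU_s\,ds$ turns it into the second one.
\end{proof}

\subsection{The heavy tail case}

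\begin{theorem}\label{th2}
If Assumptions \ref{tail} and \ref{rate2} hold, with any $\alpha\in(0,1)$ and with $\delta=K\Gamma(1-\alpha)$, then $Z^n\to Z$ in law in $C[0,1]$, where
$$Z_t=\int_0^tF^{\alpha,\lambda}(t-s)\,dW_s.$$
\end{theorem}

\begin{proof}
Combine Lemma \ref{heavy} and Proposition \ref{general}.
\end{proof}

Let us comment on the constant. The arXiv version of \cite{jr} takes $\delta=K\Gamma(1-\alpha)/\alpha$. That value is the right one in \cite{jr2}, where the tail is normalized as $K/(\alpha x^\alpha)$, but not under Assumption \ref{tail}. If it is used in Assumption \ref{rate2}, then Theorem \ref{th2} shows that the limiting kernel is $F^{\alpha,\lambda/\alpha}$ rather than $F^{\alpha,\lambda}$. The correction is necessary, because different values of $\lambda$ give different laws: by \eqref{ml},
$$\operatorname{Var}(Z_t)\underset{t\downarrow0}{\sim}\frac{\lambda^2\,t^{2\alpha+1}}{(2\alpha+1)\,\Gamma(1+\alpha)^2}.$$
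It costs no generality. With either constant, Assumption \ref{rate2} covers exactly the sequences for which $n^\alpha(1-a_n)$ has a positive finite limit.

One can also see directly why tightness required no work. The contraction $T_n$ commutes with time delays. Hence, path by path, the modulus of continuity of $Z^n=T_nW^n$ on $(-\infty,1]$ is at most that of $W^n$, whatever $\phi$ is. The threshold $\alpha=1/2$ matters for the smoothness of the limit, see \cite[Section 5]{jr}, but plays no role in the convergence.

\section{Application to dependent noises}\label{dep}

In \cite[Section 5]{jr}, the process $y^n$ models a log-volatility. In such an application one may wish to relax the independence of the noise. Our proof allows this at no cost.

\begin{corollary}
Suppose that Assumptions \ref{mean} and \ref{rate1}, or Assumptions \ref{tail} and \ref{rate2}, hold, and let $f$ be the density in Lemma \ref{light} or Lemma \ref{heavy} respectively. Let the $\varepsilon_j$ be any real random variables such that, for some positive $b_n\to\infty$, the process $b_n^{-1}\sum_{j\geq1}\varepsilon_jh(nt-j)$ converges in law in $C[0,1]$ to a process $X$. Then $\sqrt n\,Z^n/b_n$ converges in law in $C[0,1]$ to
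$$t\longmapsto\int_0^tf(t-s)\,X_s\,ds.$$
\end{corollary}

\begin{proof}
Necessarily $X_0=0$, and we extend $X$ by zero to negative times. Since $\varepsilon_0/b_n\to0$, we have $\sqrt n\,W^n/b_n\to X$ in law in $\cC$. The identity $Z^n=T_nW^n$ holds for any noise, so Proposition \ref{key} and the continuous mapping theorem give the limit $TX$.
\end{proof}

\appendix

\section{Appendix}\label{app}

We show that Theorem \ref{th2} can be proved without knowing that $f=f^{\alpha,\lambda}$ is a probability density. Fix a positive integer $\gamma$ with $\gamma^\alpha>\lambda$. Integrating the series \eqref{ml} term by term, first with absolute values and then without, gives
$$M=\int_0^\infty e^{-\gamma s}|f(s)|\,ds\leq\sum_{j\geq1}(\lambda\gamma^{-\alpha})^j<\infty,\qquad\widehat f(k)=\frac\lambda{\lambda+k^\alpha}\quad\text{for }k\geq\gamma.$$
The computation in Lemma \ref{heavy} therefore shows that $r_n(k)\to\widehat f(k)$ for all $k>\gamma$.

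Now replace $\cC$ by the space $\{e_\gamma v:v\in\cC\}$, in which $e_\gamma v$ is given the norm $\|v\|$. On this space a delay by $s\geq0$ has norm at most $e^{-\gamma s}$. So $P_n$ and $T_n$ still have norm at most one, and $T$ has norm at most $M$. The $e_k$ with $k>\gamma$ span a dense subspace, and the proof of Proposition \ref{key} applies with $(1+M)\eta$ in place of $2\eta$. Finally, $W^n$, $Z^n$ and $W$ vanish on $(-\infty,-1]$, and on such functions the two norms are equivalent. Hence \eqref{donsker} and the proof of Proposition \ref{general} hold unchanged.

\end{document}
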